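# The Lipschitz Cost of One-Step Posterior Sampling for Bayesian Inverse Problems in Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate a one-step posterior sampler can be when its Lipschitz constant is limited to $L$. For a Gaussian prior on a function space and an arbitrary measurable forward map, we show that the optimal Kullback–Leibler error, averaged over observations, is at most $\mathcal I/L$, where $\mathcal I$ is the mutual information between the unknown and the data. There are smooth forward maps for which no sampler improves the numerator by more than about one nat. For $m$ observations in $[0,1]$ with noise level $\sigma\to0$, the worst-case Lipschitz constant needed for error $\varepsilon$ is asymptotically $m\log(1/\sigma)/\varepsilon$. In total variation, requiring Lipschitz dependence on the observation as well costs nothing at leading order. If the log-likelihood is $M$-Lipschitz, the error is at most $M^2/(4L-2)$, which is sharp as $M\to\infty$. Exact transport to such posteriors can require $L\ge e^{M^2/2}$.

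## 1 Introduction

In a Bayesian inverse problem for a PDE, the posterior is a measure on a function space, and a sampler should remain stable as the discretization is refined [1]. One-step generative models, such as Mean Flows [2], produce each sample by applying a single map to Gaussian noise. The Lipschitz constant of that map is the basic measure of its stability.

Cheng, Wang and Wang [3] build such a sampler for function-space posteriors. Their source is aligned with the prior, and one map is trained for all observations from simulated pairs. When the log-likelihood has gradient bounded by $M_1$ and Hessian bounded by $M_2$, their Theorem 5 gives a dimension-free Lipschitz constant of order $1+M_1^2+M_2$. That theorem averages the velocity at a frozen state. The exact sampler averages it along a trajectory, and Grönwall's inequality then gives only the exponential of this quantity.

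For exact transport, the exponential cannot be removed. Dimension-free bounds of the form $e^{O(M_1^2)}$ are known for heat-flow maps [4, 5] and, by recent work of Gwóźdź [6], for Brenier maps. A one-dimensional target already requires $e^{M_1^2/2}$ (see [6], together with the minimality of the monotone map in [7]). Since $M_1$ typically scales as the inverse noise variance, these bounds say little about informative data.

Less is known about approximate transport. Gaussian isoperimetry gives error lower bounds for Lipschitz generators of multimodal targets [7, 8]. For targets with finitely many separated components, there are also constructions that control the mass generated outside the support [9]. Bi-Lipschitz flows can approximate general densities in $L^1$ when their constants are allowed to diverge [10]. To our knowledge, no dimension-free rate in terms of the Lipschitz constant is known for general targets.

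This leaves three questions. How accurate can a sampler be with a polynomial Lipschitz constant, like the one in [3]? Can it also be stable in the observation? Which property of the inverse problem sets the cost?

First, we show that the cost is bounded by the information in the data. The optimal $L$-Lipschitz sampler has average Kullback–Leibler error at most $\mathcal I/L$, with no regularity assumption on the forward map (Theorem 2). Under the assumption of [3], the bound is $M_1^2/(4L-2)$ for each observation (Theorem 3). Second, we construct a sampler that is $L$-Lipschitz in the source and the observation together, with the same leading total variation error (Theorem 4). Third, we prove matching lower bounds, including the leading constants (Theorems 7 and 8). In particular, total variation accuracy $\varepsilon$ costs a Lipschitz constant of order $M_1^2/\varepsilon$, down to exponentially small $\varepsilon$. The quadratic scale in [3] is therefore the right one at fixed accuracy.

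Section 2 fixes the setting and states the results we use. Section 3 constructs the samplers, and Section 4 proves the lower bounds. Section 5 applies the bounds to PDE inverse problems, and Section 6 concludes.

## 2 Preliminaries

We describe the inverse problem in Section 2.1, define the samplers and their errors in Section 2.2, and collect classical tools in Section 2.3.

### 2.1 Functional Bayesian inverse problems

Let $\gamma=\mathcal N(0,\Lambda)$ be a nondegenerate Gaussian prior on an infinite-dimensional separable Hilbert space $\mathcal H$. We observe

$$Y=G(X)+\eta,\qquad X\sim\gamma,\qquad \eta\sim\mathcal N(0,\sigma^2I_m),$$

where $G:\mathcal H\to\mathbb R^m$ is measurable and $\eta$ is independent of $X$. Write $\pi_y$ for the posterior and $P$ for the law of $(X,Y)$. Since Gaussians maximize entropy at fixed variance, the mutual information satisfies

$$\mathcal I:=I(X;Y)=\mathbb E\,\mathrm{KL}(\pi_Y\|\gamma)\le\frac m2\log\Big(1+\frac{\operatorname{tr}\operatorname{Cov}G(X)}{m\sigma^2}\Big).\tag{1}$$

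We identify $x$ with its sequence of standardized Karhunen–Loève coefficients $(x_j)\in\mathbb R^{\mathbb N}$. The prior is then a product of standard normal laws, and $|x|=(\sum_jx_j^2)^{1/2}$ is the Cameron–Martin norm. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $\varphi$ for its density. The normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

### 2.2 One-step samplers with a Lipschitz constraint

A *sampler* is a Borel map $(\xi,y)\mapsto\mathcal T(\xi;y)\in\mathbb R^{\mathbb N}$, evaluated at a draw $\Xi\sim\gamma$ independent of $Y$. This is the prior-aligned source of [3]. A Gaussian source with the same Cameron–Martin space reduces to it by a linear map, which changes Lipschitz constants by a bounded factor.

For $L\ge1$, the sampler is *$L$-Lipschitz* if $|\mathcal T(\xi;y)-\mathcal T(\xi';y)|\le L|\xi-\xi'|$ for all $\xi,\xi',y$. It is *jointly $L$-Lipschitz* if

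$$|\mathcal T(\xi;y)-\mathcal T(\xi';y')|\le L\big(|\xi-\xi'|^2+\sigma^{-2}|y-y'|^2\big)^{1/2}.$$

With $\nu_y=\mathcal T(\cdot\,;y)_\#\gamma$, its errors are

$$\mathcal E_{\rm KL}(\mathcal T)=\mathbb E\,\mathrm{KL}(\pi_Y\|\nu_Y),\qquad \mathcal E_{\rm TV}(\mathcal T)=\mathbb E\,\mathrm{TV}(\pi_Y,\nu_Y),$$

where TV takes values in $[0,1]$. These equal the corresponding divergences between $P$ and the law of $(\mathcal T(\Xi;Y),Y)$. Throughout, $\tau=1/L$.

### 2.3 Transport and isoperimetric inequalities

Let $\pi=f\gamma_n$ have finite relative entropy. Brenier's theorem gives a lower semicontinuous convex function $\psi$ such that $S=\nabla\psi$ pushes $\pi$ to $\gamma_n$ and

$$W^2:=\int|x-S(x)|^2\,d\pi=W_2^2(\pi,\gamma_n).$$

Whenever the gradient of a convex function $\psi$ pushes a Lebesgue density $p$ to a Lebesgue density $q$, we have

$$p(x)=q(\nabla\psi(x))\det D^2\psi(x)\quad\text{for }p\text{-a.e. }x,\tag{2}$$

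where $D^2\psi$ is the Alexandrov Hessian. See [11] and [12, Theorems 2.12 and 4.8]. Talagrand's inequality [13] and the HWI inequality [14] give, respectively,

$$W^2\le2\,\mathrm{KL}(\pi\|\gamma_n),\qquad \mathrm{KL}(\pi\|\gamma_n)\le MW-\tfrac12W^2\ \text{ if }\log f\text{ is }M\text{-Lipschitz}.\tag{3}$$

Let $\nu$ be the image of $\gamma$ under a Borel $L$-Lipschitz map into $\mathbb R^n$, and let $A^s$ be the open $s$-neighborhood of a Borel set $A$. The Gaussian isoperimetric inequality [15] implies

$$\Phi^{-1}(\nu(A^s))\ge\Phi^{-1}(\nu(A))+s/L.\tag{4}$$

We also use Kirszbraun's theorem, by which a Lipschitz map from a subset of one Euclidean space into another extends with the same constant. Finally, for $z,s\ge0$,

$$\bar\Phi(z+s)\le e^{-zs-s^2/2}\,\bar\Phi(z),\qquad \frac{\varphi(z)}{1+z}\le\bar\Phi(z)\le\tfrac12e^{-z^2/2}.\tag{5}$$

## 3 Lipschitz One-Step Posterior Transport

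Section 3.1 derives a sampler that is Lipschitz in the source and bounds its error. Section 3.2 makes it Lipschitz in the observation as well.

### 3.1 Derivation of the sampler

Consider the linear path $Z_t=(1-t)X+tS(X)$ from $X\sim\pi$ to its optimally coupled Gaussian. Its trajectories are straight lines. The associated Mean-Flow map from time $t$ back to time $0$ sends $Z_t$ to $X$, and it is $(1-t)^{-1}$-Lipschitz. We therefore insert the source draw at time $t=1-1/L$ instead of $t=1$. The only error comes from the difference between the law of $Z_t$ and the Gaussian.

The next lemma quantifies this. Both the Lipschitz bound and the density estimate are standard parts of McCann's theory of displacement interpolation [11, 12]; we combine them into a lower bound on the generated law.

**Lemma 1 (Late start).** *Let $\pi=f\gamma_n$ have finite relative entropy, and put $U(x)=\tau x+(1-\tau)S(x)$. There is an $L$-Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ with $T(U(x))=x$ for $\pi$-a.e. $x$. The measure $\mu=U_\#\pi$ has a density $g$ with respect to $\gamma_n$, and*

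$$g(U(x))\le f(x)^\tau e^{-\frac{\tau(1-\tau)}2|x-S(x)|^2}\quad\text{for }\pi\text{-a.e. }x.\tag{6}$$

*Consequently, as measures on $\{f>0\}$,*

$$T_\#\gamma_n\ \ge\ f^{1-\tau}e^{\frac{\tau(1-\tau)}2|x-S(x)|^2}\,\gamma_n\ \ge\ f^{1-\tau}\gamma_n.\tag{7}$$

*Proof.* For $L=1$ take the identity. Otherwise $\psi_\tau=\frac\tau2|x|^2+(1-\tau)\psi$ is $\tau$-strongly convex. Its Legendre transform is thus finite everywhere and has an $L$-Lipschitz gradient $T$. Since $U=\nabla\psi_\tau$, we have $T\circ U=\mathrm{id}$ almost everywhere for $\pi$. Lipschitz maps preserve Lebesgue null sets, so $\mu$ is absolutely continuous.

Apply (2) to $\psi_\tau$ and to $\psi$. The arithmetic–geometric mean inequality for the eigenvalues of $D^2\psi$ gives

$$\frac{f(x)\varphi(x)}{g(U(x))\,\varphi(U(x))}=\det\big(\tau I+(1-\tau)D^2\psi\big)\ge(\det D^2\psi)^{1-\tau}=\Big(\frac{f(x)\varphi(x)}{\varphi(S(x))}\Big)^{1-\tau}.$$

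Since $\varphi(U(x))=\varphi(x)^\tau\varphi(S(x))^{1-\tau}e^{\tau(1-\tau)|x-S(x)|^2/2}$, this is (6). For a Borel set $E$,

$$\gamma_n(T^{-1}E)\ge\int\frac{\mathbf 1_E(T(u))}{g(u)}\,d\mu(u)=\int_E\frac{d\pi(x)}{g(U(x))},$$

and (7) follows. ∎

We now pass to function space and average over the observation.

**Theorem 2 (Information bound).** *Let $G$ be measurable with $\mathcal I<\infty$. For every $L\ge1$, the infima over $L$-Lipschitz samplers satisfy*

$$\inf_{\mathcal T}\mathcal E_{\rm KL}(\mathcal T)\le\frac{\mathcal I}L,\qquad \inf_{\mathcal T}\mathcal E_{\rm TV}(\mathcal T)\le1-e^{-(\mathcal I+1/e)/L}.$$

*For a single measure $\pi$, the same bounds hold for $\mathrm{KL}(\pi\|T_\#\gamma)$ and $\mathrm{TV}(\pi,T_\#\gamma)$, with $\mathrm{KL}(\pi\|\gamma)$ in place of $\mathcal I$.*

*Proof.* Let $P_0=\gamma\otimes P_Y$ and $f=dP/dP_0$. Let $f_n$ be the conditional expectation of $f$ under $P_0$, given $x_1,\dots,x_n$ and the dyadic cube of side $2^{-n}$ containing $y$. By martingale convergence, $f_n\to f$ almost everywhere. Jensen's inequality and Fatou's lemma then give $\mathcal I_n:=\mathbb E_P\log f_n\uparrow\mathcal I$.

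On each cube, $f_n(\cdot,y)$ is a bounded probability density with respect to $\gamma_n$. Apply its map from Lemma 1 to the first $n$ coordinates, and leave the others unchanged. This defines an $L$-Lipschitz sampler $\mathcal T_n$. By (7), the law of $(\mathcal T_n(\Xi;Y),Y)$ dominates $f_n^{1-\tau}P_0$ on $\{f_n>0\}$, a set of full $P$-measure. Hence

$$\mathcal E_{\rm KL}(\mathcal T_n)\le\mathbb E_P\log\frac f{f_n^{1-\tau}}=\frac{\mathcal I_n}L+(\mathcal I-\mathcal I_n)\longrightarrow\frac{\mathcal I}L.\tag{8}$$

Likewise, by dominated convergence and Jensen's inequality,

$$1-\mathcal E_{\rm TV}(\mathcal T_n)\ge\int\min(f,f_n^{1-\tau})\,dP_0\longrightarrow\mathbb E_Pe^{-\tau\log_+f}\ge e^{-\tau\mathbb E_P\log_+f}.$$

Finally, $\mathbb E_P\log_+f\le\mathcal I+1/e$ because $-f\log f\le1/e$. For a single measure, omit $y$ from the argument. ∎

The two terms in (8) are the price of the Lipschitz constraint and the information lost by discretization. The first is bounded uniformly in the resolution.

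Theorem 2 also holds when the Lipschitz constant is measured in the norm of $\mathcal H$. To see this, take the Brenier map for that norm in Lemma 1. Log-concavity of $\varphi$ still gives $g\circ U\le f^\tau$, which is all that the proof uses.

The exponential factor in (7) yields a better bound under the Gaussian-tail assumption of [3]. With reference measure $\gamma$, that assumption makes the log-likelihood $M_1$-Lipschitz in the Cameron–Martin norm. We do not need its Hessian bound.

**Theorem 3 (Bound under the Gaussian-tail assumption).** *Let $\pi\propto e^R\gamma$, where $|R(x)-R(x')|\le M|x-x'|$. For every $L\ge1$, the infima over $L$-Lipschitz maps satisfy*

$$\inf_T\mathrm{KL}(\pi\|T_\#\gamma)\le\frac{M^2}{4L-2},\qquad \inf_T\mathrm{TV}(\pi,T_\#\gamma)\le\frac{M^2+1}{2L}.$$

*Proof.* Let $f_n\gamma_n$ be the law of the first $n$ coordinates under $\pi$. Denote its relative entropy by $K_n$ and its Wasserstein distance to $\gamma_n$ by $W_n$. Integrating the inequality $e^{R(x+h)}\le e^{M|h|}e^{R(x)}$ over the remaining coordinates shows that $\log f_n$ is $M$-Lipschitz. By (3),

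$$K_n\le MW_n-\tfrac12W_n^2\le\tfrac12M^2.$$

Thus $K:=\mathrm{KL}(\pi\|\gamma)=\lim K_n\le M^2/2$, and Theorem 2 gives the total variation bound.

Apply Lemma 1 to $f_n$ and extend the map by the identity. The first inequality in (7) gives

$$\mathrm{KL}(\pi\|T_\#\gamma)\le K-K_n+\tau K_n-\tfrac{\tau(1-\tau)}2W_n^2\le K-K_n+\tau\big(MW_n-(1-\tfrac\tau2)W_n^2\big).$$

The last term is at most $\tau M^2/(4-2\tau)=M^2/(4L-2)$. Let $n\to\infty$. ∎

### 3.2 Stability in the observation

The sampler in Theorem 2 jumps when $y$ crosses from one cube to another. To remove the jumps, we write the posterior approximately as a mixture of fixed measures whose weights depend on $y$. Spare source coordinates then select a component by the Gumbel-max rule. The winner usually has a lead that makes the selection locally constant. This use of exponential leads is borrowed from random-shift decompositions [16].

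**Theorem 4 (Jointly Lipschitz sampler).** *There is an absolute constant $c$ with the following property. Let $G$ be measurable with $\mathcal I<\infty$, let $L\ge2$, and put $b=m\log(mL)$. Then some jointly $L$-Lipschitz sampler satisfies*

$$\mathcal E_{\rm TV}(\mathcal T)\le1-e^{-\mathcal I/L}+\frac cL\big(b+\sqrt{b\,\mathcal I}\big).$$

*Proof.* Rescale $G$ and $y$ so that $\sigma=1$. All implied constants below are absolute.

*Step 1: a finite mixture.* Let $J_0$ be a nearest point to $G(X)$ in the lattice $h\mathbb Z^m$, where $h=2\tau/\sqrt m$. Then $|J_0-G(X)|\le\tau$. For every $y$,

$$\sum_{k\in h\mathbb Z^m}e^{-|k-y|^2/2}\le\Sigma:=(1+\sqrt{2\pi}/h)^m,\qquad\log\Sigma=O(b).\tag{9}$$

Compare the conditional law of $J_0$ given $Y$ with these Gaussian weights. Gibbs' inequality and data processing bound its Shannon entropy by

$$H(J_0)=I(J_0;Y)+H(J_0\mid Y)\le\mathcal I+\tfrac12\mathbb E|J_0-Y|^2+\log\Sigma\le\mathcal I+O(b).$$

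Replace all sufficiently large values of $J_0$ by $0$. This gives a label $J$ with $\mathbb P(J\ne J_0)\le\tau$. It takes a finite number $N$ of values $k$, with probabilities $w_k>0$, and its entropy $H$ is at most $\mathcal I+O(b)$.

Put $\tilde Y=J+\eta$. The laws of $(X,Y)$ and $(X,\tilde Y)$ differ by at most $2\tau$ in total variation. Let $\tilde P$ be the law obtained from $(X,\tilde Y)$ by resampling all coordinates of $X$ beyond the $n$th from the prior. By martingale convergence, $\mathrm{TV}(P,\tilde P)\le3\tau$ for large $n$. We may therefore evaluate the sampler under $\tilde P$, at an additional cost of $6\tau$.

Let $\pi^k$ be the law of $(X_1,\dots,X_n)$ given $J=k$. Its density is at most $1/w_k$. Lemma 1 and (3) give $L$-Lipschitz maps $T_k$ and probability measures $\mu_k$ with

$$(T_k)_\#\mu_k=\pi^k,\qquad\mu_k\le w_k^{-\tau}\gamma_n,\qquad\int|T_k(u)-u|^2\,d\mu_k\le2\log\frac1{w_k}.\tag{10}$$

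*Step 2: selecting the label.* The increasing function $\omega(z)=-\log(-\log\Phi(z))$ sends a standard normal variable to a standard Gumbel variable. Its derivative satisfies

$$\omega'(z)=\frac{\varphi(z)}{\Phi(z)\,(-\log\Phi(z))}\le2(1+z_+).\tag{11}$$

For $z\ge0$, this follows from (5) and $-\log\Phi\ge\bar\Phi$. For $z<0$, (5) bounds the derivative by $(1+|z|)/(\log2+z^2/2)\le2$.

For $\zeta\in\mathbb R^N$ define the scores

$$s_k(\zeta,y)=\log w_k-\tfrac12|y-k|^2+\omega(\zeta_k).$$

Let $\kappa$ be the maximizing label and $\Delta$ its lead over the runner-up, with $\Delta=\infty$ if $N=1$. Write $p_k=\mathbb P(J=k\mid\tilde Y=y)$. For $\zeta\sim\gamma_N$ and $a\ge0$, the Gumbel-max identity gives

$$\mathbb P(\kappa=k,\ \Delta>a)=\frac{p_ke^{-a}}{p_ke^{-a}+1-p_k}\ge p_ke^{-a}.\tag{12}$$

Draw $\tilde Y$ and $\zeta$ independently, compute $\kappa$, and then draw $V\sim\mu_\kappa$. By (12) with $a=0$, the pair $(\kappa,\tilde Y)$ has the law of $(J,\tilde Y)$. Hence $(T_\kappa(V),\tilde Y)$ has the law of the first $n$ coordinates and the observation under $\tilde P$. Moreover, (10) and Jensen's inequality give

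$$\mathrm{TV}\big(\mathrm{Law}(V,\zeta,\tilde Y),\ \gamma_n\otimes\gamma_N\otimes P_{\tilde Y}\big)\le\sum_kw_k(1-w_k^\tau)\le1-e^{-H/L}.\tag{13}$$

*Step 3: a set on which the construction is Lipschitz.* Put $r_0=\sqrt m+\sqrt{2\log L}$ and $r^2=r_0^2+2\log(\Sigma L)$, so that $1\le r=O(\sqrt b)$. Write $D=|T_\kappa(u)-u|$, and let $\mathcal S$ be the set of $(u,\zeta,y)$ such that

$$|y-\kappa|\le r,\qquad\zeta_\kappa\le r,\qquad D\le Lr/4,\qquad\Delta>22rD/L.$$

We claim that $(u,\zeta,y)\mapsto T_\kappa(u)$ is $L$-Lipschitz on $\mathcal S$. This is clear for two points with the same label.

Suppose that $(u,\zeta,y)$ and $(u',\zeta',y')$ have labels $k\ne j$, and let $d$ be the distance between $(\zeta,y)$ and $(\zeta',y')$. If $d\ge r$, then $D+D'\le Ld/2$. If $d<r$, then $|k-j|\le3r$. Adding the two score differences gives

$$\Delta+\Delta'\le\langle k-j,\,y-y'\rangle+[\omega(\zeta_k)-\omega(\zeta_k')]+[\omega(\zeta_j')-\omega(\zeta_j)].$$

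Each bracket is at most $4rd$, by (11), the monotonicity of $\omega$, and $\zeta_k,\zeta_j'\le r$. Thus $\Delta+\Delta'\le11rd$, and again $D+D'\le Ld/2$. In both cases,

$$|T_k(u)-T_j(u')|\le|u-u'|+Ld/2\le L\big(|u-u'|^2+d^2\big)^{1/2},$$

which proves the claim.

Let $F$ be a Kirszbraun extension of this map. Split the source as $\xi=(u,\zeta,\xi'')$, with $u\in\mathbb R^n$ and $\zeta\in\mathbb R^N$, and set

$$\mathcal T(\xi;y)=\big(F(u,\zeta,y),\ \xi''\big).$$

This sampler is jointly $L$-Lipschitz.

*Step 4: the probability of $\mathcal S$.* Gaussian concentration gives $\mathbb P(|\tilde Y-\kappa|>r_0)\le\tau$. By (9), at most $\Sigma e^{r_0^2/2}$ labels lie within distance $r_0$ of $\tilde Y$. The probability that one of them has $\zeta_k>r$ is therefore at most $\tau$.

Next, (10) gives $\mathbb ED\le\sqrt{2H}$. Given $\kappa$, the variables $D$ and $\Delta$ are independent, and (12) gives $\mathbb P(\Delta\le a\mid\kappa)\le a$. With Markov's inequality, we obtain

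$$\mathbb P\big((V,\zeta,\tilde Y)\notin\mathcal S\big)\le2\tau+\Big(\frac4{Lr}+\frac{22r}L\Big)\sqrt{2H}.$$

Adding (13) and the cost from Step 1 yields

$$\mathcal E_{\rm TV}(\mathcal T)\le1-e^{-H/L}+\frac{8+26r\sqrt{2H}}L.$$

The theorem follows from $H\le\mathcal I+O(b)$ and $r=O(\sqrt b)$. ∎

## 4 Theory: separated modes and optimality

This section shows that no other choice of coupling, architecture or training loss improves these bounds in the worst case. As in [7, 8], the obstruction is isoperimetric: a Lipschitz image of a Gaussian must put mass between separated modes. To obtain exact constants, we need a form of this principle for many small modes, together with targets that saturate it.

**Lemma 5 (Many small modes).** *Let $\nu$ be an $L$-Lipschitz image of $\gamma$ in $\mathbb R^n$. Let $A_1,\dots,A_N$ be disjoint closed sets, and let $u_i,s_i>0$. Suppose that no point lies in more than $k$ of the sets $A_i^{s_i}$. Let $\pi$ be a probability measure with $\pi(A_i)\le\beta\bar\Phi(u_i)$ for all $i$. Then the union $B$ of those $A_i$ with $\nu(A_i^{s_i})\le\bar\Phi(u_i)$ satisfies*

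$$\pi(B)\ge\pi\Big(\bigcup_iA_i\Big)-k\beta,\qquad\nu(B)\le k\max_i\exp\Big(-\frac{u_is_i}L-\frac{s_i^2}{2L^2}\Big).$$

*Proof.* Put $b_i=\nu(A_i^{s_i})$, so that $\sum_ib_i\le k$. Every omitted set has $\pi(A_i)\le\beta b_i$, which gives the first bound. For a retained set with $b_i>0$, write $b_i=\bar\Phi(v)$ with $v\ge u_i$. By (4) and (5),

$$\nu(A_i)\le\bar\Phi(v+s_i/L)\le b_i\,e^{-u_is_i/L-s_i^2/(2L^2)}.$$

Sum over the retained sets. ∎

Such a set $B$ serves as a test. Suppose that $\pi(B)\ge1-\delta\ge1/2$ and $\nu(B)\le e^{-a}$ with $a\ge0$. Data processing gives

$$\mathrm{TV}(\pi,\nu)\ge1-\delta-e^{-a},\qquad\mathrm{KL}(\pi\|\nu)\ge(1-\delta)a-h_2(\delta),\tag{14}$$

where $h_2$ is the binary entropy.

For Lemma 5 to be sharp, each mode should be nearly a half-space, and the neighborhoods should be disjoint while nearly filling the space. We meet both requirements by using a sparse family of modes at each of many scales.

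**Lemma 6 (An extremal set).** *Let $K>0$ and $0<\delta<\min(K,1/2)$. There are $n$ and a Borel set $A\subset\mathbb R^n$ with $\gamma_n(A)=e^{-K}$ such that the following holds. For every $L\ge1$ and every $L$-Lipschitz image $\nu$ of $\gamma$ in $\mathbb R^n$, some set $B$ satisfies*

$$\gamma_n(B\mid A)\ge1-\delta,\qquad\nu(B)\le e^{-(K-\delta)/L}.$$

*The set $B$ is chosen from a finite list, measurably in $\nu$.*

*Proof.* Put $K'=K-\delta$. Choose $\alpha\in(0,1)$ small, and then an integer $q$ large, so that

$$e^{-\alpha e^{K'}}\big(1-(1-\alpha)^q\big)>e^{-\delta}.\tag{15}$$

Use $q$ blocks of coordinates, of large sizes $N_1,\dots,N_q$, and let $n=\sum_lN_l$. Define $t_l$ by $N_l\bar\Phi(t_l)=\alpha$. Set $u_l=t_l-1$ and $s_l=K'/u_l$. For a coordinate $i$ in block $l$, let

$$A_i=\big\{x:\ x_i\ge t_l+s_l,\ \text{ and }x_j\le t_{l'}-s_l\text{ for every }j\ne i\text{ in every block }l'\le l\big\}.$$

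On $A_i^{s_l}$, coordinate $i$ is the only one in the first $l$ blocks that exceeds the threshold of its block. These neighborhoods are therefore pairwise disjoint.

Fix the earlier blocks and let $N_l\to\infty$. Then $s_l\to0$ and $N_l\bar\Phi(t_l\pm s_l)\to\alpha e^{\mp K'}$. The sets belonging to block $l$ have total Gaussian measure

$$N_l\bar\Phi(t_l+s_l)\,\Phi(t_l-s_l)^{N_l-1}\prod_{l'<l}\Phi(t_{l'}-s_l)^{N_{l'}}.$$

Since $(1-\alpha/N_{l'})^{N_{l'}}\ge1-\alpha$, the limit is at least $\alpha e^{-K'}e^{-\alpha e^{K'}}(1-\alpha)^{l-1}$. By (15), these lower bounds sum to more than $e^{-K}$.

We may thus choose $N_1,\dots,N_q$ successively so that $\gamma_n(\bigcup_iA_i)>e^{-K}$ and $e^{K-u_l}\le\delta$ for all $l$. Take $A\subset\bigcup_iA_i$ of measure exactly $e^{-K}$. For $i$ in block $l$, (5) gives

$$\gamma_n(A_i\mid A)\le e^K\bar\Phi(t_l)\le\delta\,\bar\Phi(u_l).$$

Now apply Lemma 5 with $k=1$ and $\beta=\delta$, noting that $u_ls_l=K'$. ∎

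We next realize this set as the typical posterior of an inverse problem. The forward maps will lie in $C_b^2$, the class used in [3, Theorem 3].

**Theorem 7 (Sharpness of the information bound).** *All infima below are over $L$-Lipschitz maps or samplers.*

*(i) For every $K>0$ and $L\ge1$,*

$$\sup_{\mathrm{KL}(\pi\|\gamma)\le K}\ \inf_T\ \mathrm{KL}(\pi\|T_\#\gamma)=\frac KL.$$

*(ii) Fix $m$, $\sigma$, $L\ge1$ and $I_0>1$. With suprema over $G\in C_b^2$ such that $\mathcal I\le I_0$,*

$$\frac{I_0-1}L\le\sup_G\inf_{\mathcal T}\mathcal E_{\rm KL}\le\frac{I_0}L,\qquad 1-e^{-(I_0-1)/L}\le\sup_G\inf_{\mathcal T}\mathcal E_{\rm TV}\le1-e^{-(I_0+1/e)/L}.$$

*(iii) Fix $m$ and $\varepsilon>0$, and let $L=m\log(1/\sigma)/\varepsilon$. With suprema over $G\in C_b^2$ taking values in $[0,1]^m$,*

$$\lim_{\sigma\to0}\sup_G\inf_{\mathcal T}\mathcal E_{\rm KL}=\varepsilon,\qquad\lim_{\sigma\to0}\sup_G\inf_{\mathcal T}\mathcal E_{\rm TV}=1-e^{-\varepsilon}.$$

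*The second limit is unchanged if the samplers must be jointly $L$-Lipschitz.*

*Proof.* The upper bounds in (i) and (ii) are Theorem 2. In (iii), inequality (1) gives

$$\mathcal I\le\frac m2\log\Big(1+\frac1{4\sigma^2}\Big)=(\varepsilon+o(1))L.$$

Also $b=m\log(mL)=o(L)$. Theorems 2 and 4 therefore give the upper bounds in (iii).

For the lower bound in (i), condition the prior on the set $A$ of Lemma 6. Apply (14) and let $\delta\to0$.

For (ii) and (iii), take $A\subset\mathbb R^n$ from Lemma 6, with $\delta<1/8$. Form $N$ disjoint groups $x^{(1)},\dots,x^{(N)}$ of $n$ coordinates each. Let $J(x)$ be the least $j$ with $x^{(j)}\in A$, and let $J(x)=0$ if there is none. Choose $y_0,\dots,y_N\in\mathbb R^m$ at mutual distances at least $d$, and put $G(x)=y_{J(x)}$. In law, $J$ is a function of a geometric variable with parameter $p=e^{-K}$. Hence

$$\mathcal I\le H(J)\le K+\frac{1-p}p\log\frac1{1-p}<K+1.\tag{16}$$

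Fix any $L$-Lipschitz sampler. Let $j(y)$ be the least index of a point $y_j$ nearest to $y$. When $j(y)\ge1$, let $B_y$ be the set that Lemma 6 assigns to the marginal of $\nu_y$ on group $j(y)$. Consider the Borel set

$$E=\{(x,y):\ j(y)\ge1,\ x^{(j(y))}\in B_y\}.$$

For every $y$, the sampler lands in the $y$-section of $E$ with probability at most $e^{-(K-\delta)/L}$. Under $P$, given $J=j\ge1$, the group $X^{(j)}$ has law $\gamma_n(\cdot\mid A)$ and is independent of $Y=y_j+\eta$. Therefore

$$P(E)\ge1-\delta-e^{-pN}-\mathbb P(|\eta|\ge d/2).\tag{17}$$

To obtain a smooth forward map, mollify $G$ in its finitely many variables. The mollified maps lie in $C_b^2$, take values in the convex hull of the $y_j$, and converge to $G$ almost everywhere. By dominated convergence, the joint laws converge in total variation. The differential entropies of $Y$ converge as well, and so do the mutual informations. A sufficiently fine mollification, chosen independently of the sampler, thus preserves $\mathcal I<K+1$ and lowers $P(E)$ by at most $\delta$.

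If the last two terms in (17) are each at most $\delta$, then (14) gives, for every sampler,

$$\mathcal E_{\rm KL}\ge(1-4\delta)\frac{K-\delta}L-h_2(4\delta),\qquad\mathcal E_{\rm TV}\ge1-4\delta-e^{-(K-\delta)/L}.\tag{18}$$

For (ii), take $K=I_0-1$, choose $N$ and $d$ large, and let $\delta\to0$.

For (iii), take

$$d=\sigma\log(1/\sigma),\qquad N=\lfloor1/d\rfloor^m,\qquad K=\log N-\log\log(1/\sigma).$$

A grid of spacing $d$ in $[0,1]^m$ contains the required $N+1$ points. We have $e^{-pN}=\sigma\to0$, $\mathbb P(|\eta|\ge d/2)\to0$, and $K/L\to\varepsilon$. Let $\sigma\to0$ and then $\delta\to0$ in (18). ∎

These forward maps have no uniform bound on their derivatives. When the derivatives of the log-likelihood are prescribed, Gaussian mixtures are asymptotically extremal.

**Theorem 8 (Sharpness under the Gaussian-tail assumption).** *Let $\mathcal P_M$ be the class of measures $\pi\propto e^R\gamma$ with $R$ smooth, $|\nabla R|\le M$ and $\|\nabla^2R\|\le M^2$ in the Cameron–Martin geometry.*

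*(i) For each fixed $L\ge1$,*

$$\lim_{M\to\infty}\frac1{M^2}\sup_{\pi\in\mathcal P_M}\ \inf_{\operatorname{Lip}T\le L}\mathrm{KL}(\pi\|T_\#\gamma)=\frac1{4L-2}.$$

*(ii) For each $M>0$ there is $\pi\in\mathcal P_M$ such that, for every $L\ge1$ and every $L$-Lipschitz map $T$,*

$$\mathrm{TV}(\pi,T_\#\gamma)\ge1-e^{-M^2/(16L)}-4(1+M)e^{-M^2/128}.$$

*Proof.* Fix $a\in(0,1)$ and $0<\theta<\min\{a,(1-a)/2\}$. Put

$$N=\lceil e^{a^2M^2/2}\rceil,\qquad R(x)=\log\sum_{i=1}^Ne^{Mx_i}.$$

Then $\nabla R=Mp$ and $\nabla^2R=M^2(\operatorname{diag}p-pp^\top)$ for a probability vector $p=p(x)$, so $\pi\in\mathcal P_M$. On the first $N$ coordinates, $\pi$ is the uniform mixture of the laws $\mathcal N(Me_i,I_N)$, where $e_i$ are the coordinate vectors.

Consider the sets

$$A_i=\{x\in\mathbb R^N:\ x_i\ge(1-\theta)M,\ \ x_j\le(a+\theta)M\text{ for }j\ne i\}.$$

Their mutual distances are at least $\sqrt2\,r$, where $r=(1-a-2\theta)M$. By (5),

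$$\pi\Big(\bigcup_iA_i\Big)\ge1-\bar\Phi(\theta M)-(N-1)\bar\Phi((a+\theta)M)\ge1-e^{-\theta^2M^2/2}.$$

By symmetry and (5), we also have $\pi(A_i)\le1/N\le\beta\bar\Phi(u)$, with

$$u=(a-\theta)M,\qquad\beta=\sqrt{2\pi}\,(1+M)e^{-\theta^2M^2/2}.$$

We bound the overlap of the neighborhoods by Blichfeldt's packing argument [17]. Suppose that $x$ lies in $k$ of the sets $A_i^s$, and choose corresponding points $z_i\in A_i$ with $|z_i-x|<s$. Then

$$k(k-1)r^2\le\sum_{i<j}|z_i-z_j|^2\le k\sum_i|z_i-x|^2<k^2s^2.\tag{19}$$

For (i), take $s=\sqrt{1-\theta}\,r$, so that (19) gives $k<1/\theta$. Lemma 5 and (14) show that, uniformly over $L$-Lipschitz maps,

$$\mathrm{KL}(\pi\|T_\#\gamma)\ge\frac{us}L+\frac{s^2}{2L^2}-o(M^2).$$

Divide by $M^2$, let $M\to\infty$, and then let $\theta\to0$. The resulting lower bound is

$$\frac{a(1-a)}L+\frac{(1-a)^2}{2L^2}.$$

It tends to $1/(4L-2)$ as $a\to(L-1)/(2L-1)$. Theorem 3 gives the matching upper bound.

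For (ii), take $a=1/2$, $\theta=1/8$ and $s=r/\sqrt2$. Now (19) gives $k=1$, and $us=3M^2/(32\sqrt2)\ge M^2/16$. The claim follows from Lemma 5 and $\mathrm{TV}(\pi,\nu)\ge\pi(B)-\nu(B)$. ∎

For large $M$ and $e^{-M^2/200}\le\varepsilon\le1/2$, Theorems 3 and 8(ii) show that total variation accuracy $\varepsilon$ on $\mathcal P_M$ costs a Lipschitz constant of order $M^2/\varepsilon$. In particular, consider any family of maps with Lipschitz constants $O(1+M_1^2+M_2)$, such as the frozen-state maps of [3, Theorem 5]. Their error on the mixtures of Theorem 8(ii) stays bounded away from zero as $M\to\infty$.

## 5 Application to PDE inverse problems

By (1), Theorem 2 applies whenever the noiseless observations have finite variance under the prior. This variance can be estimated from the simulations already used for training. No derivative of the PDE solution map is needed.

As an example, consider the reaction–diffusion problem in [3]. The unknown is the initial condition of

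$$\partial_tu=10^{-3}\Delta u+u-u^3$$

on the two-dimensional torus. The solution is observed at $m=64$ points at time $2$, with $\sigma=0.05$. Comparison with $\dot u=u-u^3$ gives $|u(\cdot,2)|^2\le(1-e^{-4})^{-1}$ for every continuous initial condition. Hence

$$\mathcal I\le32\log\Big(1+\frac{400}{1-e^{-4}}\Big)<193.$$

There is therefore a $2000$-Lipschitz sampler whose average Kullback–Leibler error, for the entire posterior field, is below $0.1$ nat. The same bound holds for every Karhunen–Loève truncation of the prior. Individual problems can be much easier than the worst case. For example, a linear forward map admits an exact $1$-Lipschitz sampler.

## 6 Conclusion

We have determined the worst-case trade-off between the accuracy and the Lipschitz constant of a one-step posterior sampler. Returning the source draw unchanged gives error $\mathcal I$, and allowing Lipschitz constant $L$ divides this error by $L$. No larger factor is possible in general. The cost of fixed accuracy is thus at most linear in the number of bounded observations and logarithmic in the inverse noise level, at every resolution.

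These results concern what Lipschitz samplers can represent. They do not bound network size or training data, and they do not show that Mean-Flow training with independent source draws finds an optimal map. Our jointly Lipschitz bound is in total variation, and its Kullback–Leibler analogue remains open.
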